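# Predictor Radius 1/√2 as the Boundary of Computability in Joint-Embedding Predictive Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Koopman theory explains time-series clustering in Joint-Embedding Predictive Architectures (JEPAs) through two ingredients: a latent space of sufficient capacity and a linear predictor close to the identity. We determine how close the predictor must be once collapse is excluded by whitening. If it lies within operator-norm distance $1/\sqrt2$ of the identity, the representation has a basis of approximate Koopman eigenfunctions whose total squared residual is at most the loss. For Gaussian autoregressive data, the optimal loss per latent coordinate then has a spectral formula, and two coordinates suffice to approach it. For every larger radius, approximating the same quantity within a fixed constant is undecidable, and no computable latent dimension is sufficient. The proof turns the non-normal part of a single matrix into attractive and repulsive interactions between subspaces, and uses them to encode the games of the $\mathrm{MIP}^*=\mathrm{RE}$ theorem.

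## 1 Introduction

A JEPA is trained to predict the embedding of a future window from the embedding of the present one. Because the model chooses its own targets, understanding it begins with understanding the optima of its loss.

Ruiz-Morales et al. (2025) address this problem with the Koopman operator. For a mixture of $r$ dynamical regimes, their Theorem 3.4 shows that latent dimension $k\ge r$ suffices for global optimality: the regime indicators, padded with zeros, have zero loss. Their experiments identify a near-identity linear predictor as the bias that selects an interpretable solution over an entangled one.

Padding with zeros is a form of collapse, however, and the zero encoder is optimal too. Suppose that every coordinate must carry variance of its own. Is there still a Koopman description of the optimum, and a sufficient capacity? How near to the identity must the predictor be?

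Spectral answers are known in special cases. With the identity predictor, the problem is slow feature analysis (Wiskott and Sejnowski 2002). Klindt, LeCun, and Balestriero (2026) solve it for isotropic Gaussian transitions using the Hermite expansion that we also use. Tang et al. (2023) analyze learned linear predictors for symmetric transitions. With separate context and target encoders, the optimum is given by a singular value decomposition (Wu and Noé 2020). None of these results covers a shared encoder with a learned predictor on general non-reversible dynamics.

On the negative side, global optima of JEPA objectives can retain nuisance variables or discard task information (Xu 2026; Chen 2026). Related quadratic problems over subspaces and orthogonal matrices are NP-hard (Lai, Lim, and Ye 2025; Shu 2026; see also arXiv:2612.46844). We know of no earlier undecidability result for the JEPA loss, nor of a threshold in the predictor's distance from the identity.

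We prove two matching results.

1. **Up to radius $1/\sqrt2$, the Koopman picture extends to every whitened encoder.** For any stationary process, the loss controls an entire basis of approximate eigenfunctions.
2. **Beyond radius $1/\sqrt2$, the optimum is uncomputable.** This holds with a constant approximation gap, for a single Gaussian regime with known rational parameters. It also rules out every computable replacement for the condition $k\ge r$.

Section 2 fixes the model and Section 3 states the threshold. Section 4 builds the hard instances, Section 5 discusses their scope, and Section 6 concludes. Appendix A contains the full proofs.

## 2 Theoretical Framework

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Traces are not normalized, and projections are orthogonal.

### 2.1 JEPA Model and Whitened Loss

Let $x=x_t$ and $x'=x_{t+\Delta}$ be windows of length $n$ from a stationary process, with common law $\mu$. An encoder $f\in L^2(\mu;\mathbb R^k)$ is *whitened* if $\mathbb Ef=0$ and $\mathbb E[ff^\top]=I$. No other restriction is placed on it. For a predictor $M\in\mathbb R^{k\times k}$, the idealized loss of Ruiz-Morales et al. is

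$$L(f,M)=\mathbb E\,|Mf(x)-f(x')|^2 .$$

With $C_f=\mathbb E[f(x')f(x)^\top]$, whitening gives

$$L(f,M)=k-\|C_f\|_F^2+\|M-C_f\|_F^2. \tag{1}$$

We say that $M$ has *radius* $\delta$ if $\|M-I\|\le\delta$. The value $\delta=\infty$ leaves it unconstrained.

### 2.2 Koopman Operator

The Koopman operator $(\mathcal K\psi)(x)=\mathbb E[\psi(x')\mid x]$ acts on the space $L_0^2(\mu)$ of centered complex observables. If $P$ projects onto the span of the coordinates of $f$, then $C_f^\top$ is the matrix of $P\mathcal KP$ on that span.

**Definition 2.1 (Gaussian Regime).** Let $A\in\mathbb R^{p\times p}$ satisfy $\|A\|\le3/4$. For each $n$, consider the stationary seasonal autoregression

$$s_{t+n}=As_t+\xi_t,\qquad \xi_t\ \text{i.i.d.}\ \mathcal N(0,I-AA^\top),$$

observed with window length and horizon $n$. Its *optimal loss per coordinate* is

$$\Lambda_\delta(A)=\inf\ L(f,M)/k,$$

taken over all $n,k\ge1$, all whitened $f$, and all $M$ of radius $\delta$.

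This process is mixing, so it forms one ergodic regime. The window $x$ is standard Gaussian, and $(x,x')$ consists of $n$ independent copies of one transition. By the Hermite expansion (Janson 1997, Chapter 4), $L_0^2(\mu)$ is an orthogonal sum of invariant subspaces of degrees $j\ge1$. In degree $j$, the operator $\mathcal K$ is the restriction of $(A^\top\otimes I_n)^{\otimes j}$ to symmetric tensors.

## 3 Theoretical Limits of the Koopman Description

### 3.1 Near-Identity Predictors and Decoupled Observables

**Theorem 3.1 (Decoupling).** *Consider any stationary process. Let $f$ be whitened and let $M$ have radius $\delta<1$. The complex span of the coordinates of $f$ has a basis of unit vectors $\psi_1,\dots,\psi_k$, with numbers $|\zeta_j-1|\le\delta$, such that*

$$L(f,M)=\sum_j\mathbb E|\psi_j(x')-\zeta_j\psi_j(x)|^2+\sum_{i\ne j}\operatorname{Re}(\zeta_i\bar\zeta_j)\,|\langle\psi_i,\psi_j\rangle|^2. \tag{2}$$

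*If $\delta\le1/\sqrt2$, every term on the right is nonnegative.*

*Proof Intuition.* We diagonalize $M$ by congruence, using the classical decomposition of sectorial matrices (see Zhang 2015). The disc of radius $1/\sqrt2$ about $1$ subtends a right angle at the origin, so any two of its points have nonnegative inner product. See Appendix A.1.

**Corollary 3.2 (Spectral Optimum).** *For $\delta\le1/\sqrt2$,*

$$\Lambda_\delta(A)=\inf_{j\ge1}\ \min_{|\zeta-1|\le\delta}\Big\{1+|\zeta|^2-\lambda_{\max}\big(\zeta A^{\otimes j}+\bar\zeta(A^{\otimes j})^\top\big)\Big\}. \tag{3}$$

*Restricting to $k=2$ does not change $\Lambda_\delta(A)$. For rational $A$, this value can be computed to any fixed accuracy in polynomial time.*

### 3.2 JEPA Loss Minimization Beyond the Threshold

At larger radii, the second sum in (2) can reward overlap between observables. Our main result shows that this reward can encode arbitrary computation.

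**Theorem 3.3 (Undecidable Optimum).** *For every $\delta\in(1/\sqrt2,\infty]$ there are a constant $\eta>0$ and a computable map from Turing machines to rational matrices $A$, with $\|A\|\le3/4$, such that:*

*(a) if the machine halts, then $\Lambda_\delta(A)\le\frac12-4\eta$, and a linear encoder achieves this bound;*

*(b) if it does not halt, then $\Lambda_\delta(A)\ge\Lambda_\infty(A)\ge\frac12-\eta$.*

*Hence no algorithm approximates $\Lambda_\delta$ within $\eta$. Moreover, there is no computable function $\kappa$ such that, for every rational $A$, loss per coordinate $\Lambda_\delta(A)+\eta$ or less is achievable at radius $\delta$ with some $k\le\kappa(A)$.*

*Proof Intuition.* We perturb a normal matrix whose eigenvalues lie in two groups, near $(1+\mathrm i)/2$ and $(1-\mathrm i)/2$. A good encoder essentially selects a subspace of each eigenspace. At second order, these subspaces repel within a group. They attract across groups, provided the groups are more than a right angle apart. The two interactions together force the subspaces to describe a quantum strategy for a game. See Section 4 and Appendix A.4.

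### 3.3 Implication for Multiple Regimes

To obtain $r$ immiscible regimes, append to every sample an independent label in $\{1,\dots,r\}$ that is constant in time. The regime indicators are then available at no cost, but they do not remove the difficulty.

**Corollary 3.4 (Mixtures).** *In this mixture, let $L_k$ be the infimum of the loss at latent dimension $k$ and radius $\delta$, over all window lengths. Then $L_k/k\to\Lambda_\delta(A)$. For every $r$, this limit therefore has the same computability threshold.*

The proof is in Appendix A.5.

## 4 Construction of the Hard Regimes

### 4.1 Synthetic Instance Generation

A *game* with $N$ answers consists of a finite set $\Omega$ and, for each $e\in\Omega$, two questions $u(e),v(e)$ and a set $\mathcal R_e\subset[N]^2$ of rejected answer pairs. A *strategy* on a finite-dimensional space $V\neq0$ consists of positive operators $E_a^u,F_b^v$ with $\sum_aE_a^u=\sum_bF_b^v=I$. Its rejection probability is

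$$\frac1{|\Omega|\dim V}\sum_{e\in\Omega}\ \sum_{(a,b)\in\mathcal R_e}\operatorname{tr}\big(E_a^{u(e)}F_b^{v(e)}\big).$$

We use the constant-answer form of $\mathrm{MIP}^*=\mathrm{RE}$.

**Theorem 4.1 (Ji et al. 2020; Dong et al. 2024).** *There are an absolute constant $N$ and a computable map from Turing machines to games with $N$ answers, with the following property. If the machine halts, strategies consisting of projections achieve arbitrarily small rejection probability. Otherwise every strategy is rejected with probability at least $1/2$.*

See also Culf and Mastel (2024, Section 1 and Theorem 2.2). Here $\Omega$ is the set of the verifier's random strings. The first assertion is completeness for synchronous strategies. The second is soundness, specialized to maximally entangled states.

We first convert a game into an energy on a bounded number of projections.

**Definition 4.2 (Projection System).** A system with $d$ variables consists of a finite-dimensional complex space $W$, *sides* $\sigma_i\in\{\pm1\}$, Hermitian operators $h_i$ on $W$, and operators $T_{ij}=T_{ji}^*$ on $W$ for $i\ne j$. For finite-dimensional $V$ and operators $0\preceq\Pi_i\preceq I$ on $W\otimes V$, its energy is

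$$\mathcal E(\Pi)=\sum_i\operatorname{tr}(h_i\Pi_i)+\sum_{i<j}\sigma_i\sigma_j\operatorname{tr}(\Pi_iT_{ij}\Pi_jT_{ji}).$$

Operators on $W$ are always extended by the identity on $V$.

**Lemma 4.3 (Games as Energies).** *There are constants $d$ and $\gamma>0$, and a computable map from Turing machines to systems with $d$ variables, fixed sides, algebraic entries, and uniformly bounded $\|h_i\|,\|T_{ij}\|$, such that:*

*(a) if the machine halts, some projections of total rank $k\ge1$ have $\mathcal E(\Pi)\le-\gamma k/d$;*

*(b) otherwise $\mathcal E(\Pi)\ge0$ for every $V$ and every $\Pi$.*

*Proof Intuition.* Each answer gets one projection per player, collecting that answer's measurement operators over all of $\Omega$. Attraction enforces consistency, and repulsion penalizes rejected answers. See Appendix A.2.

This step draws on three familiar ideas. They are the encoding of strategies as packings of projections (Mančinska and Roberson 2016), the separation of blocks by quantum expanders (Pisier 2014), and the enforcement of equalities along expander graphs (Papadimitriou and Yannakakis 1991).

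### 4.2 Koopman Operator Configuration

We next realize an entire system by one matrix. Choose distinct unimodular numbers $\lambda_i$ such that $c_{ij}=\operatorname{Re}(\lambda_i\bar\lambda_j)$ satisfies $\sigma_i\sigma_jc_{ij}>0$. On $W^{\oplus d}$, define $D=\bigoplus_i\lambda_iI$, a Hermitian matrix $S$ with zero diagonal blocks, and $H=\bigoplus_jH_j$, where

$$S_{ij}=\sqrt{\frac{1-c_{ij}}{4|c_{ij}|}}\;T_{ij},\qquad H_j=-h_j-(S^2)_{jj}-\frac12\sum_{i\ne j}\sigma_i\sigma_jT_{ji}T_{ij}.$$

Set

$$K_\varepsilon=D\big(I+\varepsilon S+\tfrac12\varepsilon^2H\big).$$

**Lemma 4.4 (Energies as Losses).** *There are $C,\varepsilon_0>0$, depending only on $d$, the $\lambda_i$, and a bound on $\|h_i\|,\|T_{ij}\|$, with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $\|K-K_\varepsilon\|\le\varepsilon^3$. Let $R$ be any Hilbert space operator with $\|R\|\le4/5$. Put $\hat K=(K\otimes I_V)\oplus R$, and for a projection $P$ of finite rank $k$ put*

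$$\ell(P)=k-\|P\hat KP\|_F^2 .$$

*(a) Every such $P$ satisfies $\ell(P)\ge\varepsilon^2\mathcal E(\Pi)-C\varepsilon^3k$, where $\Pi_1,\dots,\Pi_d$ are its first $d$ diagonal blocks.*

*(b) For any projections $\Pi_1^0,\dots,\Pi_d^0$ on $W\otimes V$ of total rank $k$, some rank-$k$ projection $P$ with range in $W^{\oplus d}\otimes V$ satisfies $\ell(P)\le\varepsilon^2\mathcal E(\Pi^0)+C\varepsilon^3k$.*

*Proof Intuition.* The construction is in the spirit of perturbation gadgets for Hamiltonians (Kempe, Kitaev, and Regev 2006), although our objective is quadratic in $P$. Completing a square cancels the first-order term and leaves the energy at second order. The error per coordinate is independent of all dimensions. The block $R$ will absorb the nonlinear observables. See Appendix A.3.

## 5 Results and Discussion

The two sides of the threshold compare as follows.

| Predictor radius | Approximating $\Lambda_\delta$ to small fixed accuracy | Sufficient latent dimension |
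|---|---|---|
| $\delta\le1/\sqrt2$ | polynomial time | $2$ |
| $\delta>1/\sqrt2$ | undecidable | no computable bound |

This gives a quantitative form to the proposal that a near-identity predictor disentangles the representation. Ruiz-Morales et al. report $\|M-I\|_F/\|M\|_F=2.34\%$ at $k=32$, which implies $\|M-I\|<0.14$. Their predictor is thus well inside the threshold, although their encoder is not constrained to be whitened.

The lower bound is insensitive to the encoder class. Part (b) of Theorem 3.3 covers all measurable encoders, whereas part (a) uses a linear one. The gap therefore persists for any class containing the linear maps. It also persists if the embedding must be exactly standard Gaussian.

The results have limitations. They concern optima of the idealized loss and do not describe training with a moving-average target. The constant $\eta$ is small, and we have not estimated it. The hard regimes are high-dimensional and use non-overlapping windows, although Theorem 3.1 permits any overlap. Finally, $\Lambda_\delta$ optimizes over window length and latent dimension. Corollary 3.2 does not give an efficient algorithm when both are prescribed.

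## 6 Conclusion

Once collapse is excluded, the Koopman account of JEPA optima extends to predictors within distance $1/\sqrt2$ of the identity. At any larger distance, neither the optimal loss per coordinate nor a sufficient capacity can be computed from the dynamics, even when those dynamics are linear and Gaussian. It remains open whether the same threshold holds for scalar series with strongly overlapping windows.

## A Detailed Proofs for Sections 3 and 4

### A.1 Proof of Theorem 3.1 and Corollary 3.2 (Decoupling)

**The decomposition.** Write $M=M_1+\mathrm iM_2$ with $M_1,M_2$ Hermitian. Since $\delta<1$, the matrix $M_1$ is positive definite. Let $e_j$ be an orthonormal eigenbasis of $M_1^{-1/2}M_2M_1^{-1/2}$, with eigenvalues $t_j$. Put $v_j=M_1^{1/2}e_j$ and $w_j=M_1^{-1/2}e_j$. These are dual bases, and

$$M=\sum_j\zeta_ju_ju_j^*,\qquad u_j=v_j/|v_j|,\qquad \zeta_j=(1+\mathrm it_j)|v_j|^2 .$$

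We have $Mw_j=(1+\mathrm it_j)v_j$. Expanding $|Mw_j-w_j|^2\le\delta^2|w_j|^2$ gives

$$(1+t_j^2)|v_j|^2-2+(1-\delta^2)|w_j|^2\le0 .$$

Multiply by $|v_j|^2$ and use $|v_j||w_j|\ge1$. The result is $|\zeta_j|^2-2\operatorname{Re}\zeta_j+1-\delta^2\le0$, that is, $|\zeta_j-1|\le\delta$.

Set $\psi_j=u_j^*f$. Then

$$\operatorname{tr}(M^*C_f)=\sum_j\bar\zeta_j\,\mathbb E\big[\psi_j(x')\overline{\psi_j(x)}\big],\qquad \|M\|_F^2=\sum_{i,j}\zeta_i\bar\zeta_j|\langle\psi_i,\psi_j\rangle|^2 .$$

Substituting into $L=k-2\operatorname{Re}\operatorname{tr}(M^*C_f)+\|M\|_F^2$ proves (2). If $\delta\le1/\sqrt2$, then $|\arg\zeta_j|\le\pi/4$ for all $j$, so $\operatorname{Re}(\zeta_i\bar\zeta_j)\ge0$. ∎

**The formula.** Let $\beta$ be the infimum of

$$\mathbb E|\psi(x')-\zeta\psi(x)|^2=1+|\zeta|^2-2\operatorname{Re}\big(\bar\zeta\langle\mathcal K\psi,\psi\rangle\big)$$

over all $n$, all unit $\psi\in L_0^2$, and $|\zeta-1|\le\delta$. Theorem 3.1 gives $\Lambda_\delta\ge\beta$.

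Conversely, given $\psi$ and $\zeta$, split a window of length $2n$ into halves $x^1,x^2$ and put $\phi=(\psi(x^1)+\mathrm i\psi(x^2))/\sqrt2$. By independence, $\phi$ has the same residual as $\psi$, and $\mathbb E\phi^2=0$. Hence $f=\sqrt2(\operatorname{Re}\phi,\operatorname{Im}\phi)$ is whitened. Multiplication by $\zeta$ is a real $2\times2$ predictor of radius $\delta$, and its loss is twice that residual. Thus $\Lambda_\delta=\beta$, already with $k=2$.

In degree $j$, the operator $\mathcal K$ is a restriction of $(A^\top)^{\otimes j}\otimes I$. When $n\ge j$, it acts as $(A^\top)^{\otimes j}$ on the functions that are multilinear in the first $j$ samples. Maximizing its Hermitian form degree by degree gives (3).

The eigenvalue in (3) has modulus at most $4(3/4)^j$, and the expression in braces is uniformly Lipschitz in $\zeta$. A fixed accuracy therefore requires only boundedly many $j$ and $\zeta$. The matrices involved have polynomial size. ∎

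### A.2 Proof of Lemma 4.3 (Games as Energies)

Let $W=\mathbb C^\Omega\otimes\mathbb C^m$. For a partition $\mathcal P$ of $\Omega$, let $\mathcal A_{\mathcal P}$ be the algebra of operators $\bigoplus_eI_m\otimes Y_e$ on $W\otimes V$ for which $Y_e$ is constant on each part. Let $\mathsf E_{\mathcal P}$ be the Frobenius-orthogonal projection onto it. This map takes diagonal blocks, normalized partial traces, and averages, so it is positive and unital.

**Lemma A.1.** *There are absolute constants $\nu,C_1$ with the following property. From $\Omega$ one can compute $m$, and for each $\mathcal P$ unitaries $U_1,\dots,U_\nu$ on $W$ with algebraic entries. These unitaries commute with $\mathcal A_{\mathcal P}$ and satisfy, for every $V$ and $Y$,*

$$\|Y-\mathsf E_{\mathcal P}Y\|_F^2\le C_1\sum_s\|U_sYU_s^*-Y\|_F^2 .$$

*Proof.* Take a prime $q\ge|\Omega|+2$. The group $SL_3(\mathbb Z)$ acts on $\mathbb F_q^3\setminus\{0\}$ through its quotient $SL_3(\mathbb F_q)$. There are $q$ orbits on ordered pairs: one of linearly independent pairs and $q-1$ of proportional pairs. The commutant of the permutation representation therefore has dimension $q$.

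For each character $\chi$ of $\mathbb F_q^\times$, the functions satisfying $g(tv)=\chi(t)g(v)$ form an invariant subspace of dimension $m=q^2+q+1$. The subspace for the trivial character splits further into the constants and their complement. We obtain $q$ orthogonal invariant summands, whose projections must span the commutant. The summands are consequently irreducible and pairwise inequivalent.

Assign distinct nontrivial characters to the elements of $\Omega$, and identify the sum of their subspaces with $W$. Let $U_1,\dots,U_6$ represent the six elementary generators of $SL_3(\mathbb Z)$. In the natural bases, their nonzero entries are roots of unity. By Schur's lemma, their commutant on $W\otimes V$ is the algebra $\mathcal A_0$ of the partition into singletons. Write $\mathsf E_0$ for the projection onto it.

The group $SL_3(\mathbb Z)$ has property (T) (Bekka, de la Harpe, and Valette 2008). That is, in every unitary representation, the distance of a vector from the invariant subspace is at most an absolute constant times its largest displacement by a generator. Applied to conjugation, this gives

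$$\|Y-\mathsf E_0Y\|_F^2\le C'\sum_{s\le6}\|U_sYU_s^*-Y\|_F^2 .$$

Every finite set also carries a bounded number of permutations $\pi_s$ such that $\|g-\operatorname{mean}g\|_2^2\le C''\sum_s\|g\circ\pi_s-g\|_2^2$ for all $g$, with $C''$ absolute. Random permutations work for large sets (Friedman 2008), and a cycle works for the finitely many remaining sizes. Suitable permutations can be found by exhaustive search.

Choose these on each part of $\mathcal P$, and let the remaining $U_s$ be the resulting permutations of $\Omega$, tensored with $I_m$. Conjugation by them preserves $\mathcal A_0$ and so commutes with $\mathsf E_0$. Hence

$$\|\mathsf E_0Y-\mathsf E_{\mathcal P}Y\|_F^2\le C''\sum_{s>6}\|U_sYU_s^*-Y\|_F^2 .$$

Adding the two estimates proves the inequality, by orthogonality. Both families of unitaries commute with $\mathcal A_{\mathcal P}$. ∎

**The system.** Start from the game in Theorem 4.1. The *main variables* are:

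- $Q$, on side $-1$, associated with the one-part partition;
- $\Phi_1,\dots,\Phi_N$, on side $+1$, associated with the partition by $u(e)$;
- $\Psi_1,\dots,\Psi_N$, on side $+1$, associated with the partition by $v(e)$.

For each main variable $Y$, let $U_1^Y,\dots,U_\nu^Y$ be the unitaries for its partition, and let $U_0^Y=I$. Add a variable $Y'$ on the same side as $Y$, and variables $Y^{(0)},\dots,Y^{(\nu)}$ on the opposite side. Thus $d=(2N+1)(\nu+3)$.

Let $J_{ab}$ project onto the blocks $e$ with $(a,b)\in\mathcal R_e$. For projections, define

$$\begin{aligned}
\mathrm{Pen}={}&\sum_{Y\text{ main}}\sum_{s=0}^{\nu}\Big(\|Y^{(s)}-Y'\|_F^2+\|Y^{(s)}-U_s^YY(U_s^Y)^*\|_F^2\Big)\\
&+\Big\|Q-\sum_a\Phi_a\Big\|_F^2+\Big\|Q-\sum_b\Psi_b\Big\|_F^2\\
&+\sum_a\Big(\|(I-Q)\Phi_a\|_F^2+\|(I-Q)\Psi_a\|_F^2\Big)+\sum_{a,b}\|\Phi_aJ_{ab}\Psi_b\|_F^2 .
\end{aligned}$$

Expanding the squares shows that $\mathrm{Pen}-2\gamma\operatorname{tr}Q$ agrees on projections with an energy $\mathcal E$ of the form in Definition 4.2. The $h_i$ are bounded scalars, and the nonzero couplings are as follows.

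| Pair | Sign | Coupling $T$ |
|---|---|---|
| $Y^{(s)},Y'$ | $-$ | $\sqrt2\,I$ |
| $Y^{(s)},Y$ | $-$ | $\sqrt2\,U_s^Y$ |
| $Q,\Phi_a$ and $Q,\Psi_a$ | $-$ | $\sqrt3\,I$ |
| $\Phi_a,\Phi_b$ and $\Psi_a,\Psi_b$, for $a\ne b$ | $+$ | $\sqrt2\,I$ |
| $\Phi_a,\Psi_b$ | $+$ | $J_{ab}$ |

Each sign equals the product of the two sides, as required. The rational constant $\gamma\in(0,1)$ is fixed below.

**Part (a).** Take a projective strategy with rejection probability at most $\gamma$. Put

$$Q=I,\qquad \Phi_a=\bigoplus_eI_m\otimes E_a^{u(e)},\qquad \Psi_b=\bigoplus_eI_m\otimes F_b^{v(e)},$$

and set every auxiliary variable equal to its main variable. Only the last sum in $\mathrm{Pen}$ survives, and it is at most $\gamma\operatorname{tr}Q$. Therefore $\mathcal E\le-\gamma\operatorname{tr}Q\le-\gamma k/d$.

**Part (b).** Suppose that $\mathcal E$ takes a negative value. It is affine in each variable separately, and the extreme points of $\{0\preceq\Pi\preceq I\}$ are projections. So it is negative at some tuple of projections. There $t=\operatorname{tr}Q>0$ and $\mathrm{Pen}<2\gamma t$.

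Write $Y\approx Z$ when $\|Y-Z\|_F=O(\sqrt{\gamma t})$, with an absolute constant independent of $\gamma$. Every main variable satisfies

$$Y\approx Y^{(0)}\approx Y'\approx Y^{(s)}\approx U_s^YY(U_s^Y)^* .$$

By Lemma A.1, $Y\approx\tilde Y:=\mathsf E_{\mathcal P}Y$, where $\mathcal P$ is the partition associated with $Y$.

Let $\hat Q$ be the spectral projection of $\tilde Q$ for $[1/2,1]$. Then

$$\|\hat Q-\tilde Q\|_F\le2\|\tilde Q-\tilde Q^2\|_F\le6\|\tilde Q-Q\|_F .$$

Thus $\hat Q\approx Q$, and $\hat t=\operatorname{tr}\hat Q\ge t/4$ if $\gamma$ is small. The range of $\hat Q$ is $W\otimes V'$ for a nonzero subspace $V'\subset V$.

Put $Z_a=\hat Q\tilde\Phi_a\hat Q$ and $Z=\sum_aZ_a$. The penalty gives $Z_a\approx Q\Phi_aQ\approx\Phi_a$ and $Z\approx\hat Q$. On the range of $\hat Q$, define $\Gamma=\max(Z,1)^{-1/2}$ by functional calculus. For $z\ge0$, both $\max(z,1)^{-1/2}$ and $\min(z,1)$ are within $|z-1|$ of $1$. Hence

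$$\Gamma\approx\hat Q,\qquad 0\preceq\hat Q-\Gamma Z\Gamma\approx0 .$$

Let $\hat\Phi_a=\Gamma Z_a\Gamma$, and add $\hat Q-\Gamma Z\Gamma$ to $\hat\Phi_1$. These operators are positive, sum to $\hat Q$, and satisfy $\hat\Phi_a\approx\Phi_a$. They lie in the algebra of the partition by $u(e)$. Construct $\hat\Psi_b$ in the same way.

The blocks of $\hat\Phi_a$ and $\hat\Psi_b$ form a strategy on $V'$. Its rejection probability is

$$\frac1{\hat t}\sum_{a,b}\operatorname{tr}(\hat\Phi_aJ_{ab}\hat\Psi_b)\le\hat t^{-1/2}\sum_{a,b}\|\hat\Phi_aJ_{ab}\hat\Psi_b\|_F=O(\sqrt\gamma).$$

Fix $\gamma$ so that this is below $1/2$. By Theorem 4.1, the machine halts. ∎

### A.3 Proof of Lemma 4.4 (Energies as Losses)

All implicit constants depend only on the quantities listed in the lemma. Index the block of $R$ by $\infty$. Extend $D,S,H,R$ by zero to the whole space, and put $K_0=D+R$. In operator norm,

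$$\hat K=K_0+\varepsilon DS+O(\varepsilon^2),\qquad \hat K^*\hat K=K_0^*K_0+2\varepsilon S+\varepsilon^2(S^2+H)+O(\varepsilon^3).$$

Write $P=\Pi+X$, where $\Pi$ is the block-diagonal part, including $\Pi_\infty$. Let $\omega=\|X\|_F$. The rank of $X$ is at most $(d+2)k$, so its trace norm is $O(\sqrt k\,\omega)$. Define the positive semidefinite form

$$\langle Y,Z\rangle_P=\operatorname{tr}\big((I-P)YPZ^*\big),\qquad |Y|_P=\|(I-P)YP\|_F .$$

Since $\ell(P)=\operatorname{tr}P(I-\hat K^*\hat K)+|\hat K|_P^2$, we have

$$\ell(P)=\rho+|\hat K|_P^2-2\varepsilon\operatorname{tr}(XS)-\varepsilon^2\operatorname{tr}P(S^2+H)+O(\varepsilon^3k), \tag{4}$$

where $\rho=\operatorname{tr}\Pi_\infty(I-R^*R)\ge\frac9{25}\operatorname{tr}\Pi_\infty$.

**Step 1: low loss forces small off-diagonal blocks.** Let $g$ be the least distance between two of $0,\lambda_1,\dots,\lambda_d$. Because $D$ is normal, $\|(I-P)DP\|_F=\|PD(I-P)\|_F$. Therefore

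$$g^2\omega^2\le\|DP-PD\|_F^2=2|D|_P^2 .$$

Now $D=\hat K-R+O(\varepsilon)$ and $|R|_P^2\le\operatorname{tr}\Pi_\infty$, so $\omega^2=O(\rho+|\hat K|_P^2+\varepsilon^2k)$. By (4),

$$\omega^2=O\big(\max(\ell(P),0)+\varepsilon\sqrt k\,\omega+\varepsilon^2k\big).$$

Absorbing the middle term gives

$$\omega^2=O\big(\max(\ell(P),0)+\varepsilon^2k\big). \tag{5}$$

**Step 2: completing the square.** Define

$$G_{ij}=\frac{2S_{ij}}{\bar\lambda_i-\bar\lambda_j}\qquad(i\ne j,\ \ i,j\le d),$$

with all other blocks zero. Then

$$|\hat K|_P^2=|\hat K-\varepsilon G|_P^2+2\varepsilon\operatorname{Re}\langle K_0,G\rangle_P+\varepsilon^2\big(2\operatorname{Re}\langle DS,G\rangle_P-|G|_P^2\big)+O(\varepsilon^3k). \tag{6}$$

**Step 3: the first-order terms cancel.** The identity $P^2=P$ gives, for $i\ne j$,

$$X_{ij}=\Pi_iX_{ij}+X_{ij}\Pi_j+(X^2)_{ij}. \tag{7}$$

Consequently $\operatorname{tr}(XS)=2\operatorname{Re}\operatorname{tr}(X\Pi S)+O(\omega^2)$.

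Expand $\langle K_0,G\rangle_P$ using $P=\Pi+X$. The term without $X$ vanishes because $G$ has zero diagonal blocks. The term with two factors of $X$ is $O(\omega^2)$. The remaining terms pair $G$ with $(I-\Pi)K_0X-XK_0\Pi$. By (7), the $(i,j)$ block of this operator, for distinct $i,j\le d$, is

$$(\lambda_i-\lambda_j)X_{ij}\Pi_j+\lambda_i(X^2)_{ij}.$$

Since $(G_{ij})^*=2S_{ji}/(\lambda_i-\lambda_j)$, we obtain $\langle K_0,G\rangle_P=2\operatorname{tr}(X\Pi S)+O(\omega^2)$. Hence

$$\operatorname{Re}\langle K_0,G\rangle_P=\operatorname{tr}(XS)+O(\omega^2). \tag{8}$$

**Step 4: the second-order terms give the energy.** Replacing $P$ by $\Pi$ in the coefficients of $\varepsilon^2$ in (4) and (6) changes them by $O(\sqrt k\,\omega)$. The coefficient in (6) becomes

$$\sum_{i\ne j}\Big(4\operatorname{Re}\frac{\lambda_i}{\lambda_i-\lambda_j}-\frac4{|\lambda_i-\lambda_j|^2}\Big)\operatorname{tr}\big((I-\Pi_i)S_{ij}\Pi_jS_{ji}\big).$$

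The scalar factor is $2-2/(1-c_{ij})=-2c_{ij}/(1-c_{ij})$. By the definition of $S$, the sum equals

$$-\frac12\sum_{i\ne j}\sigma_i\sigma_j\operatorname{tr}\big((I-\Pi_i)T_{ij}\Pi_jT_{ji}\big).$$

By the definition of $H$, the coefficient in (4) becomes

$$\sum_j\operatorname{tr}(h_j\Pi_j)+\frac12\sum_{i\ne j}\sigma_i\sigma_j\operatorname{tr}(T_{ij}\Pi_jT_{ji}).$$

These two expressions add to $\mathcal E(\Pi)$. Combining (4), (6), and (8) yields

$$\ell(P)=\rho+|\hat K-\varepsilon G|_P^2+\varepsilon^2\mathcal E(\Pi)+O\big(\varepsilon\omega^2+\varepsilon^2\sqrt k\,\omega+\varepsilon^3k\big). \tag{9}$$

**Part (a).** We have $|\mathcal E(\Pi)|\le C_0k$ for a constant $C_0$. If $\ell(P)>C_0\varepsilon^2k$, the claim is immediate. Otherwise (5) gives $\omega=O(\varepsilon\sqrt k)$. Dropping the two nonnegative terms in (9) proves the claim.

**Part (b).** Define $Y_{ij}=(G-DS)_{ij}/(\lambda_i-\lambda_j)$ for $i\ne j$, and $Y_{ii}=0$. Then $DY-YD=G-DS$. On $W^{\oplus d}\otimes V$, it follows that

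$$(\hat K-\varepsilon G)(I+\varepsilon Y)=(I+\varepsilon Y)D+O(\varepsilon^2).$$

Let $\Pi^0=\bigoplus_i\Pi_i^0$, and let $P$ project onto $(I+\varepsilon Y)\operatorname{ran}\Pi^0$. For small $\varepsilon$, this projection has rank $k$. Since $D$ preserves $\operatorname{ran}\Pi^0$, the last display gives $|\hat K-\varepsilon G|_P^2=O(\varepsilon^4k)$.

The operator $P-\Pi^0$ has norm $O(\varepsilon)$ and rank at most $2k$. Thus $\omega=O(\varepsilon\sqrt k)$ and $\mathcal E(\Pi)=\mathcal E(\Pi^0)+O(\varepsilon k)$. Finally $\rho=0$, so (9) proves the claim. ∎

### A.4 Proof of Theorem 3.3 (Undecidable Optimum)

**The matrix.** Take the system from Lemma 4.3. Since $|e^{\mathrm i\pi/4}/\sqrt2-1|=1/\sqrt2<\delta$, we can fix distinct rational multiples $\theta_1,\dots,\theta_d$ of $\pi$ in $(\pi/4,\pi/2)$ with

$$|e^{\mathrm i\theta_j}/\sqrt2-1|<\delta .$$

Put $\lambda_j=e^{\mathrm i\sigma_j\theta_j}$. Two phases on the same side form an acute angle, and two on opposite sides form an obtuse angle. Hence $\sigma_i\sigma_jc_{ij}>0$.

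Fix a small rational $\varepsilon>0$. Every smallness condition below depends only on $\delta$. Compute a matrix $B$ over $\mathbb Q(\mathrm i)$ such that $K=\sqrt2B$ is within $\varepsilon^3$ of $K_\varepsilon$, and set

$$A^\top=\begin{pmatrix}\operatorname{Re}B&-\operatorname{Im}B\\ \operatorname{Im}B&\operatorname{Re}B\end{pmatrix},$$

with real and imaginary parts taken entrywise. Over $\mathbb C$, this matrix is unitarily equivalent to $B\oplus\bar B$. For small $\varepsilon$, we therefore have $\|A\|\le3/4$ and $\|A-I\|\le\delta$.

**A bound for all encoders.** By the Hermite expansion,

$$\sqrt2\,\mathcal K\cong\big((K\oplus\bar K)\otimes I_n\big)\oplus R,\qquad \|R\|\le\sqrt2\,(3/4)^2<4/5 .$$

Adjoin to the system its complex conjugate, with sides $-\sigma_j$, phases $\bar\lambda_j$, and no couplings between the two copies. The $2d$ phases are distinct and satisfy the sign condition. The matrix associated with this doubled system is $K_\varepsilon\oplus\bar K_\varepsilon$, so Lemma 4.4(a) applies to $\sqrt2\,\mathcal K$.

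Let $P$ project onto the span of a whitened encoder $f$. Let $\Pi$ and $\Pi'$ be its diagonal blocks in the two copies. By (1), every predictor $M$ satisfies

$$L(f,M)\ge\frac k2+\frac{\ell(P)}2\ge\frac k2+\frac{\varepsilon^2}2\Big(\mathcal E(\Pi)+\mathcal E(\overline{\Pi'})\Big)-\frac C2\varepsilon^3k. \tag{10}$$

Take $C$ large enough for both the original and the doubled system. Put $\eta=\gamma\varepsilon^2/(10d)$, and require $\varepsilon$ to be small enough that $C\varepsilon^3\le2\eta$.

**Part (b).** If the machine does not halt, both energies in (10) are nonnegative. Hence $L(f,M)/k\ge\frac12-\eta$.

**Part (a).** If the machine halts, Lemmas 4.3(a) and 4.4(b) give an integer $n=\dim V$ and a projection $P$ of complex rank $k\geq1$ such that

$$k-\|P(K\otimes I_n)P\|_F^2\le-10\eta k+2\eta k=-8\eta k .$$

View its range as a real subspace of dimension $2k$ in the window space. Let $f(x)$ list the inner products of $x$ with a real orthonormal basis of this subspace. This encoder is linear and whitened.

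The matrix $C_f^\top$ is the real form of the compression of $B\otimes I_n$. Consequently

$$\|C_f\|_F^2=2\|P(B\otimes I_n)P\|_F^2\ge k+8\eta k,\qquad \|C_f-I\|\le\|A-I\|\le\delta .$$

With $M=C_f$, equation (1) gives $L(f,M)/(2k)\le\frac12-4\eta$.

The two cases are separated by $3\eta$. An approximation within $\eta$ would therefore decide the halting problem.

**Capacity.** Suppose that a computable $\kappa$ exists. If the machine halts, some encoder with $k\le\kappa(A)$ has $L/k\le\frac12-3\eta$. By (10), $\mathcal E$ is then negative at a tuple of $d$ positive contractions, each of rank at most $\kappa(A)$. Their ranges lie in $W\otimes V_0$ for a subspace $V_0$ of dimension at most $n_0=d\,\kappa(A)\dim W$.

If the machine does not halt, $\mathcal E$ is never negative. Thus the machine halts exactly when $\mathcal E$ takes a negative value with $V=\mathbb C^{n_0}$. This is a first-order statement over the reals with algebraic coefficients, which is decidable by Tarski's theorem. We have reached a contradiction. ∎

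### A.5 Proof of Corollary 3.4 (Mixtures)

**Upper bound.** Take a nearly optimal encoder and predictor for $\Lambda_\delta(A)$, of dimension $k_0$. Run $\lfloor k/k_0\rfloor$ copies on disjoint segments of a longer window, with a block-diagonal predictor. Fill the remaining coordinates with unused Gaussian inputs, predicted by the identity at a cost of at most $4$ each. This gives $\limsup L_k/k\le\Lambda_\delta(A)$.

**Lower bound.** Let $(f,M)$ be admissible for the mixture, with $k\ge r$, and put $k'=k-r+1$. The regime means of $f$ span a space of dimension at most $r-1$. After an orthogonal change of latent coordinates, the first $k'$ coordinates $f'$ therefore have mean zero in every regime.

The corresponding block $M'$ of $M$ has radius $\delta$. Since $\|C_f\|\le1$, deleting $r-1$ rows and columns lowers $\|C_f\|_F^2$ by at most $2(r-1)$. Equation (1) gives

$$L(f',M')\le L(f,M)+r-1 .$$

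Let $\alpha_c$ be the probability of label $c$. On an unlabeled window made of $r$ segments $x^1,\dots,x^r$ of length $n$, define

$$g=\sum_{c=1}^r\sqrt{\alpha_c}\,f'(c,x^c).$$

The summands are centered and the segment transitions are independent. Hence $g$ is whitened and $C_g=C_{f'}$. It follows that $L(f',M')=L(g,M')\ge k'\Lambda_\delta(A)$, and so

$$L_k\ge(k-r+1)\Lambda_\delta(A)-(r-1).$$

Dividing by $k$ completes the proof. ∎
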